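# Realization and identification of LPV state-space models from a scheduling signal measured with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *Linear Parameter-Varying* (LPV) state-space models with affine or polynomial dependence on a scheduling signal that is observed in additive noise. The noise has zero mean and is independent of the scheduling. The distributions and the temporal correlations of both are unknown. We assume stationary signals with finite moments of all orders, an exactly known i.i.d. exogenous input, and that the samples of the input and of the scheduling satisfy no polynomial relation.

With one scheduling variable, we prove that the input-output map of every model that depends on it is identifiable, even if the scheduling and the noise are both Gaussian and coloured. A number of moments fixed by the dimensions and the polynomial degree suffices. A minimal model of known order can be estimated at rate $N^{-1/2}$ whenever the sample moments converge at that rate. With several scheduling variables, models of given order are identifiable at this rate if the plant is invertible with respect to the scheduling, or if it depends on the scheduling and the scheduling law is generic. Some condition of this kind is necessary. The estimator solves a nonconvex problem, and we give no numerical bound on the number of moments.

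**Keywords:** Linear Parameter-Varying systems, errors-in-variables, realization theory, identifiability.

## 1. Introduction

LPV models describe time-varying and nonlinear plants by linear equations whose coefficients depend on a scheduling signal. State-space LPV models can be identified by subspace methods (Cox and Tóth, 2021) or through realization theory (Petreczky et al., 2017; Cox et al., 2018). In the second line of work, Mejari and Petreczky (2019) split the output into a deterministic and a stochastic component, and derived a consistent algorithm for white input and white scheduling. Later papers treat more general switching signals (Rouphael et al., 2024) and finite-sample bounds (Rácz et al., 2025).

These results take the scheduling to be known exactly. In practice it comes from a sensor, and sensor noise biases the estimates. For input-output models, Butcher et al. (2008) studied instrumental variables, and Piga et al. (2015) gave a consistent bias correction for white Gaussian scheduling noise. We know of no corresponding result for state-space models, or for scheduling noise of unknown law and colour. Classical errors-in-variables theory suggests that such a result should fail: linear relations between Gaussian signals are in general not identifiable when both sides are noisy (Reiersøl, 1950; Anderson and Deistler, 1984).

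In this paper we show that LPV models behave differently. Under the signal assumptions listed in the abstract, we obtain the following.

1. With one scheduling variable, every model that depends on it is identifiable. No model of the sensor noise, second sensor, non-Gaussianity or genericity is required.
2. With several scheduling variables, this remains true for plants that are invertible with respect to the scheduling. Any other plant that depends on the scheduling is identifiable among models of its order if the scheduling law is generic. For special laws it may fail to be.
3. The parameter error is bounded linearly by the error in finitely many moments. Hence the rate $N^{-1/2}$ of the sample moments carries over to the model.
4. Under two further conditions, the joint moments of the output, the input and the *true* scheduling are recovered too. The stochastic component can then be identified as if the scheduling were known.

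The starting point is the decomposition of Mejari and Petreczky (2019). With an i.i.d. input, correlation analysis can isolate all moments of the deterministic component. That component is a noise-free function of the true scheduling, so the plant acts as a second sensor. However, this sensor has unknown characteristics, it need not be injective, and only its moments are available. We show that over a long window it leaves only boundedly many degrees of freedom in the scheduling, whereas a wrong model would impose a new constraint in every subwindow.

The closest statistical results concern static models. Schennach and Hu (2013) identify a nonlinear regression on one noisy regressor with mutually independent errors. Gassiat et al. (2022) identify a multivariate signal under unknown noise with two independent blocks. They require tails lighter than Gaussian and a non-degeneracy condition on the Laplace transform of the signal. Neither is needed here.

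Several of our tools are borrowed. Moments of random regression coefficients were estimated by Beran and Hall (1992). Cancelling unknown noise in a ratio of transforms goes back at least to Kotlarski (1967). Growth rates of modules over rings of differential operators were used by Bernstein (1971), and uniform bounds through ultraproducts by van den Dries and Schmidt (1984).

Our results have limits. The moment assumptions are stronger than those of Mejari and Petreczky (2019), and the general estimator is not computationally efficient. We give a closed form only for one white scheduling variable entering affinely.

Section 2 states the problems, and Section 3 introduces the required properties of the model. Section 4 isolates the deterministic component. Sections 5 and 6 contain the realization and identification results, and Section 7 an example. The proofs are in Appendix A.

**Notation.** Random variables are written in bold. For a vector $\xi$ and a multi-index $\alpha$, $\xi^\alpha$ is the corresponding monomial and $|\alpha|$ is its degree. For other objects, $|\cdot|$ is the Euclidean norm of the coefficients. We write $\mathbb F[[\lambda]]$ for the formal power series in $\lambda$ over $\mathbb F$, and $\partial=\partial/\partial\lambda$. Expressions such as $E[\mathbf z\,e^{\lambda^T\mathbf P}]$ denote the formal series $\sum_\alpha E[\mathbf z\mathbf P^\alpha]\lambda^\alpha/\alpha!$. Their convergence is never needed.

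## 2. Problem formulation

Consider the representation

$$
\begin{aligned}
\mathbf x(t+1)&=A(\mathbf p(t))\mathbf x(t)+B(\mathbf p(t))\mathbf u(t)+K(\mathbf p(t))\mathbf v(t),\\
\mathbf y(t)&=C(\mathbf p(t))\mathbf x(t)+D(\mathbf p(t))\mathbf u(t)+\mathbf v(t),\\
\tilde{\mathbf p}(t)&=\mathbf p(t)+\boldsymbol\eta(t),
\end{aligned}\tag{1}
$$

with state in $\mathbb R^n$, input in $\mathbb R^{n_u}$, output in $\mathbb R^{n_y}$ and scheduling $\mathbf p(t)\in\mathbb R^d$. Only $(\mathbf y,\mathbf u,\tilde{\mathbf p})$ is observed. We call a representation together with its processes an *experiment*.

The matrices are polynomials of degree at most $\delta$, where $\delta\ge1$. Thus $A(p)=\sum_\sigma A_\sigma\mu_\sigma(p)$, where $\mu_\sigma$ runs through the monomials, and similarly for the other matrices. For $\delta=1$ and constant $C,D$, this is the affine representation (LPV-SSA) of Mejari and Petreczky (2019).

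The input-output map is described by the *impulse response*

$$
h_0(\xi_0)=D(\xi_0),\qquad h_k(\xi_0,\dots,\xi_k)=C(\xi_k)A(\xi_{k-1})\cdots A(\xi_1)B(\xi_0).
$$

Its coefficients are the sub-Markov parameters $D_\sigma$ and $C_\tau A_wB_\sigma$, where $A_w$ is the product of the $A_\sigma$ along a word $w$. The system *depends on the scheduling* if some $h_k$ is not constant. It is *minimal* if no representation of smaller dimension has the same impulse response.

**Problem 1 (Realization).** Determine the impulse response from finitely many moments of $(\mathbf y,\mathbf u,\tilde{\mathbf p})$, without knowing the laws of $\mathbf p$, $\boldsymbol\eta$ and $\mathbf v$.

**Problem 2 (Identification).** From $N$ consecutive samples of $(\mathbf y,\mathbf u,\tilde{\mathbf p})$, estimate the matrices $A_\sigma,B_\sigma,C_\sigma,D_\sigma$ of a minimal representation, up to a change of basis.

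We use two facts from deterministic realization theory (Petreczky et al., 2017; Cox et al., 2018; see also Mejari and Petreczky, 2019, Lemma 3).

- **(F1)** Two representations of dimension at most $n$ with the same $h_0,\dots,h_{2n}$ have the same impulse response.
- **(F2)** For a minimal representation of dimension $n$, the Hankel matrix with blocks $C_\tau A_wA_{w'}B_\sigma$, where $w,w'$ have length less than $n$, has a nonsingular $n\times n$ submatrix. For every such selection, the basis reduced Ho-Kalman algorithm returns an isomorphic representation. Its output is a rational function of $h_0,\dots,h_{2n}$, whose denominator is the determinant of the selected submatrix.

## 3. Properties of the representation and of the signals

**Assumption 1.**

1. The processes in (1) are jointly strictly stationary, and $\mathbf y,\mathbf u,\mathbf p,\boldsymbol\eta$ have finite moments of all orders.
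2. The input is i.i.d., and no nonzero polynomial vanishes almost surely at $\mathbf u(t)$. For each $t$, $\{\mathbf u(s)\}_{s\ge t}$ is independent of $(\mathbf x(t),\mathbf p,\boldsymbol\eta,\mathbf v)$.
3. The process $\boldsymbol\eta$ is independent of the process $\mathbf p$, and $E[\boldsymbol\eta(t)]=0$.

None of $\mathbf p,\boldsymbol\eta,\mathbf v$ has to be white, and $\mathbf v$ may depend on $\mathbf p$ and on $\boldsymbol\eta$.

Fix a window length $T$. Let $\mathbf P,\tilde{\mathbf P},\mathbf U,\mathbf Y$ stack the samples of $\mathbf p,\tilde{\mathbf p},\mathbf u,\mathbf y$ at times $0,\dots,T-1$. Let $\xi$, $\lambda$, $u$ and $a$ be vectors of indeterminates of sizes $dT$, $dT$, $n_uT$ and $n_yT$, partitioned by time in the same way. Define the block lower triangular matrix $G(\xi)$ by

$$
G_{t,s}=h_{t-s}(\xi(s),\dots,\xi(t)),\qquad 0\le s\le t<T .
$$

**Definition 1 (Exciting scheduling).** The process $\mathbf p$ is *exciting* if, for every $T$, no nonzero polynomial vanishes almost surely at $\mathbf P$.

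Every process whose finite-dimensional laws have densities is exciting. This allows Gaussian, bounded and rate-limited scheduling.

**Definition 2 (Invertibility).** The system is *$\kappa$-invertible* if, for every $T$, the Jacobian of $G(\xi)u$ with respect to $\xi$ has generic rank at least $dT-\kappa$. We also use this term if the same holds for $G(\xi)^Ta$. The system is *invertible* if it is $\kappa$-invertible for some integer $\kappa\ge0$.

This is a rank condition of the kind used for left invertibility of nonlinear systems (Grizzle, 1993), with the scheduling as the unknown signal.

**Lemma 1.** *Let a system of dimension $n$ depend on the scheduling. Then $h_k$ is not constant for some $k\le2n$. Moreover:*

1. *If $d=1$, the system is $2n$-invertible.*
2. *Let $C,D$ be constant. If, for some vector $b$, the map $p\mapsto CB(p)b$ or $p\mapsto(CB(p))^Tb$ has a Jacobian of generic rank $d$, the system is $d$-invertible.*

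In particular, a generic LPV-SSA with $d\le\min\{n,\max(n_u,n_y)\}$ is invertible. For other systems we use a condition on the scheduling law. Let $q$ be the number of multi-indices $\alpha\in\mathbb N^{dT}$ with $|\alpha|\le\delta T$.

**Definition 3 (Informative experiment).** An experiment is *$(L,T)$-informative* if one of the following holds.

- **(I)** The scheduling is exciting, the system is $\kappa$-invertible, and $T\ge(\kappa+1)L$.
- **(II)** $T\ge L$, and there are a vector $u^\circ$ and a coordinate $z(\xi)$ of $G(\xi)u^\circ$ such that the matrix $\big(E[\mathbf P^\alpha z(\mathbf P)^j]\big)$, with rows $|\alpha|\le\delta T$ and columns $0\le j<qT$, has rank $q$.

**Lemma 2 (Condition (II) is generic).** *Let $T\ge L$ and let $G$ be nonconstant. There is a polynomial in finitely many moments of $\mathbf P$, not identically zero on stationary laws, such that (II) holds wherever it is nonzero.*

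The moment vectors of stationary laws form a convex set. Hence (II) holds on a relatively open and dense part of it.

The last property is needed only for recovering the moments of the true scheduling.

**Definition 4 (Anchored system).** The system is *$\nu$-anchored* if, for $T=2\nu+1$, the identity $G(\xi+c)\equiv G(\xi)$ implies $c(\nu)=0$.

An LPV-SSA for which $p\mapsto CB(p)$ is injective is $1$-anchored. A system that depends only on the increments of the scheduling is not anchored.

## 4. Moments of the deterministic component

On the window, the output decomposes as

$$
\mathbf Y=G(\mathbf P)\mathbf U+\boldsymbol\zeta, \tag{2}
$$

where $\boldsymbol\zeta$ is the response to $\mathbf x(0)$ and $\mathbf v$. For $r\ge0$, define

$$
F_r=E\big[(a^TG(\mathbf P)u)^r\,e^{\lambda^T\tilde{\mathbf P}}\big].
$$

This is a series in $\lambda$ whose coefficients are polynomials in $(a,u)$. Also put $Z=E[e^{\lambda^T\mathbf P}]$ and $Z_\eta=E[e^{\lambda^T(\tilde{\mathbf P}-\mathbf P)}]$.

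**Lemma 3 (Correlation analysis of higher order).** *Let Assumption 1 hold.*

1. *Regress $(a^T\mathbf Y)^r\tilde{\mathbf P}^\alpha$ on the monomials in $\mathbf U$ of degree at most $r$. The part of degree $r$ of the regression polynomial is $E[(a^TG(\mathbf P)u)^r\tilde{\mathbf P}^\alpha]$.*
2. *The series $F_r$ factor as*

$$
F_r=Z_\eta\cdot(a^TG(\partial)u)^rZ,\qquad Z_\eta=1+O(\lambda^2). \tag{3}
$$

The coefficients of $\lambda^\alpha$ in $F_r$ with $r+|\alpha|\le M$ are therefore smooth functions of the observed moments of order at most $2M$. The disturbance $\mathbf v$ does not enter $F_r$, and the sensor noise cancels in $F_r/F_0$.

## 5. Realization from finitely many moments

### 5.1 The moment equations

We introduce two groups of unknowns.

- The coefficients of polynomial matrices $h'_0,\dots,h'_{T-1}$, of degree at most $\delta$ in each scheduling sample. They define a matrix $G'$ as in Section 3.
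- Numbers $m'_\alpha$ for $\alpha\ne0$, two of which are identified when their monomials are time shifts of each other. They define $Z'=1+\sum_{\alpha\neq0} m'_\alpha\lambda^\alpha/\alpha!$.

We do not require $Z'$ to come from a probability law. The *moment equations* are

$$
Z'-F_0=O(\lambda^2),\qquad F_r\,Z'-F_0\cdot(a^TG'(\partial)u)^rZ'=0\quad(r\ge1). \tag{4}
$$

By (3), the true pair $(h,Z)$ solves them.

Let the *residual vector* $\rho_M(\theta;F)$ collect the linear coefficients of $Z'-F_0$, together with all coefficients of $\lambda^\alpha a^\beta u^\gamma$ in the second expression of (4) for which $r+|\alpha|\le M$. Here $\theta$ is the finite vector of the unknowns $h'_k$ and $m'_\alpha$ with $|\alpha|\le\delta TM$. The residual vector is polynomial in $\theta$ and affine in $F$.

### 5.2 Main result

**Theorem 1.** *For all $d,n_u,n_y,\delta,L,T$ there is an integer $M$ with the following property. Consider any $(L,T)$-informative experiment that satisfies Assumption 1. For every bounded set $\Theta$ there is a constant $c$, depending on $\Theta$ and on the experiment, such that*

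$$
\max_{k<L}|h'_k-h_k|\le c\,|\rho_M(\theta;F)|\qquad\text{for all }\theta\in\Theta. \tag{5}
$$

*If the system is also $\nu$-anchored, the same bound holds for $|m'_\alpha-E[\mathbf P^\alpha]|$, whenever $|\alpha|\le L$ and $\alpha$ is supported on $L-2\nu$ consecutive times.*

In particular, every exact solution of the truncated equations has the correct $h_0,\dots,h_{L-1}$. This solves Problem 1.

**Corollary 1 (Identifiability).** *Consider two experiments that satisfy Assumption 1, with the same $d,n_u,n_y$ and degree at most $\delta$.*

1. *Let the first be $(L,T)$-informative. If the moments of $(\mathbf Y,\mathbf U,\tilde{\mathbf P})$ agree up to order $2M$, then the two systems have the same $h_0,\dots,h_{L-1}$.*
2. *Let the first system be invertible and its scheduling exciting. If the observed processes have the same law, then the two systems have the same impulse response, whatever their dimensions.*
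3. *Let $d=1$, let the first system depend on the scheduling, and let its scheduling be exciting. Then part 2 applies. If both dimensions are at most $n$, it suffices that the moments agree on $(2n+1)^2$ consecutive samples, up to an order that depends only on $n,n_u,n_y,\delta$.*

**Remark 1 (Exactly measured variables).** If a component $\mathbf p_i$ is known to be measured exactly, one can append $\mathbf p_i(t)\mathbf u_1(t)$ to the output. The new outputs give full Jacobian rank in the exact components. Suppose that only one component is noisy and that the system depends on it. The proof of Lemma 1, with derivatives taken in that component only, then shows that the enlarged system is invertible.

### 5.3 A condition is needed for several scheduling variables

On the following family, invertibility is exactly what is needed for identifiability under all exciting laws. Let $H=\sum_{j=1}^kH_j\mathsf q^{-j}$ be a nonzero $n_y\times d$ polynomial in the backward shift $\mathsf q^{-1}$. Let $n_u=1$ and

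$$
\mathbf y(t)=(H\mathbf p)(t)\,\mathbf u(t-k)+\mathbf v(t). \tag{6}
$$

This is an LPV-SSA whose state stores delayed inputs and partial sums.

**Proposition 1.** *If $H$ has rank $d$ over the rational functions, then (6) is invertible. Otherwise there are $H'\ne H$ and experiments for $H$ and $H'$ that produce the same observed process. Both experiments satisfy Assumption 1 and have exciting scheduling.*

## 6. Identification algorithm

**Assumption 2.** For every monomial in finitely many samples of $(\mathbf y,\mathbf u,\tilde{\mathbf p})$, the average over $N$ time shifts differs from the expectation by $O_P(N^{-1/2})$.

By Chebyshev's inequality, this holds if each such monomial has a summable autocovariance function.

---

**Algorithm 1. Identification from noisy scheduling data**

**Input:** $N$ samples of $(\mathbf y,\mathbf u,\tilde{\mathbf p})$; the order $n$; the degree $\delta$; integers $L\ge2n+1$, $T\ge L$ and $M$.

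1. Carry out the regressions of Lemma 3 for $r+|\alpha|\le M$, using sample averages over all windows of length $T$. Call the result $\hat F$.
2. Compute a global minimizer $\hat\theta$ of $\;|\rho_M(\theta;\hat F)|+N^{-1/2}|\theta|$.
3. Form the Hankel matrix in (F2) from the estimated impulse response. Select an $n\times n$ submatrix of largest absolute determinant, and apply the basis reduced Ho-Kalman algorithm.

**Output:** the matrices $\hat A_\sigma,\hat B_\sigma,\hat C_\sigma,\hat D_\sigma$ and the moments $\hat m_\alpha$.

---

**Theorem 2 (Consistency and rate).** *Let Assumptions 1 and 2 hold. Let the system be minimal of dimension $n$, and let the experiment be $(L,T)$-informative with $L\ge2n+1$. Run Algorithm 1 with $M$ at least as large as in Theorem 1.*

1. *The estimated matrices are within $O_P(N^{-1/2})$ of a representation isomorphic to the true one.*
2. *Suppose also that the system is $\nu$-anchored and that $\boldsymbol\eta$ is independent of $(\mathbf y,\mathbf u,\mathbf p)$. Then every moment of $(\mathbf y,\mathbf u,\mathbf p)$ of order at most $L$, on $L-2\nu$ consecutive samples, is estimated with error $O_P(N^{-1/2})$. The estimate is obtained by inserting $\hat m_\alpha$ and the sample moments into the identity*

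$$
E[\psi(\mathbf Y,\mathbf U)e^{\lambda^T\mathbf P}]=E[\psi(\mathbf Y,\mathbf U)e^{\lambda^T\tilde{\mathbf P}}]\;Z/F_0, \tag{7}
$$

*where $\psi$ is a monomial.*

For $d=1$ and exciting scheduling, the choice $L=2n+1$, $T=(2n+1)^2$ works for every minimal system that depends on the scheduling.

**Remark 2 (The stochastic component).** With a fixed number of Riccati iterations, Algorithm 4 of Mejari and Petreczky (2019) is a smooth function of finitely many moments of $(\mathbf y,\mathbf u,\mathbf p)$, wherever its matrix inverses exist. Under the conditions of part 2 and for $L$ large enough, (7) supplies these moments. That algorithm then has the same limit in probability as with exact scheduling data, including its noise gains and innovation covariances.

## 7. Example

Consider an LPV-SSA with one i.i.d. zero-mean scheduling variable of unknown variance $s>0$, as in the numerical example of Mejari and Petreczky (2019). Write $A(p)=A_1+pA_2$ and $B(p)=B_1+pB_2$. The sensor noise may be coloured. In this case the model can be recovered in closed form.

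Every entry of $G$ has the form $z(\xi)=\sum_\alpha g_\alpha\xi^\alpha$, where the monomials are square-free and the $g_\alpha$ are entries of the sub-Markov parameters. By (3), the matching entry of $F_1/F_0$ is

$$
\frac{z(\partial)Z}{Z}=\sum_\alpha g_\alpha\prod_{t:\,\alpha_t=1}\big(s\lambda(t)+O(\lambda(t)^2)\big).
$$

Its coefficient at a square-free $\lambda^\alpha$ is $c_\alpha=s^{|\alpha|}g_\alpha$. The constant terms of $F_1$ and $F_2$ give the variance of $z(\mathbf P)$, and

$$
\operatorname{Var}z(\mathbf P)=\sum_{\alpha\ne0}g_\alpha^2s^{|\alpha|}=\sum_{\alpha\ne0}c_\alpha^2\,s^{-|\alpha|}. \tag{8}
$$

For a nonconstant entry, the last expression is strictly decreasing in $s$. So (8) determines $s$, and then $g_\alpha=c_\alpha s^{-|\alpha|}$ for every entry. Only second moments of the output are used.

In the cited example, $s=3/4$ and $CB_1=CB_2=1$. Suppose that i.i.d. sensor noise of variance $3/4$ is added. Correlation analysis normalized by the measured variance then converges to $2^{-|\alpha|}g_\alpha$, which halves $A_2$ and $B_2$. For the entry $z=1+\xi(0)$, equation (8) reads $3/4=(3/4)^2/s$. It returns $s=3/4$ and removes the bias.

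## 8. Conclusion

An i.i.d. input makes the plant a sensor for its own scheduling. For one exciting scheduling variable, and under the stated moment assumptions, this suffices to identify every polynomially scheduled model that depends on it. The zero-mean independent sensor noise may have any law and colour, and the rate $N^{-1/2}$ is preserved. For several variables we proved the same under invertibility or for generic scheduling laws. A full description of the exceptional cases, an explicit bound on $M$ and an efficient general algorithm remain open.

## Appendix A. Proofs

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Suppose that $h_0,\dots,h_{2n}$ are constant. Comparing the system with its version frozen at $p=0$, (F1) shows that all $h_k$ are constant. Hence the smallest $k$ with $h_k$ nonconstant satisfies $k\le2n$.

Take $u(s)=\varepsilon^{-s}b$ for a fixed vector $b$. For each $t\ge k$, multiply block row $t$ of the Jacobian of $G(\xi)u$ by $\varepsilon^{t-k}$. Lags below $k$ contribute nothing, and lags above $k$ carry positive powers of $\varepsilon$. As $\varepsilon\to0$, these rows converge to the Jacobian of

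$$
h_k(\xi(s),\dots,\xi(s+k))\,b,\qquad s=0,\dots,T-k-1 .
$$

The generic rank is at least the rank of this limit.

For part 1, choose $b$ such that $h_kb$ has a nonconstant coordinate. Let $e$ be the largest index such that this coordinate depends on $\xi_e$. The derivatives of its shifts with respect to $\xi(e),\dots,\xi(T-k-1+e)$ form a triangular matrix with nonzero diagonal. The rank is therefore at least $T-k\ge T-2n$.

For part 2, we have $k=1$. The limit consists of $T-1$ diagonal blocks of rank $d$. In the transposed case, take $a(t)=\varepsilon^tb$ and multiply block row $s$ by $\varepsilon^{-s-1}$. ∎

**Proof of Lemma 2.** Choose $u^\circ$ and a nonconstant coordinate $z$ of $G(\xi)u^\circ$. The required polynomial is the sum of the squared maximal minors of the matrix in (II). We exhibit a stationary law at which it is nonzero.

Consider a sequence in $\mathbb R^d$ of period $qT$, and its $qT$ windows of length $T$. Since $qT\ge2T$, the cyclic shifts of $z$ depend on pairwise different sets of samples, so they are distinct polynomials. For a generic sequence, $z$ therefore takes $qT$ distinct values on the windows. Moreover, $q$ of the windows are disjoint. So, generically, no nonzero polynomial of degree at most $\delta T$ vanishes on all windows.

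Give such a sequence a uniformly random phase. Let $b$ be a polynomial of degree at most $\delta T$ with $E[b(\mathbf P)z(\mathbf P)^j]=0$ for $0\le j<qT$. The Vandermonde matrix of the values of $z$ is nonsingular, so $b$ vanishes on every window. Hence $b=0$, and the matrix in (II) has rank $q$. ∎

**Proof of Lemma 3.** By Assumption 1, $\mathbf U$ is independent of $(\boldsymbol\zeta,\mathbf P,\tilde{\mathbf P})$. By (2), $\boldsymbol\zeta$ has finite moments, and

$$
E[(a^T\mathbf Y)^r\tilde{\mathbf P}^\alpha\mid\mathbf U=u]=E[(a^TG(\mathbf P)u+a^T\boldsymbol\zeta)^r\tilde{\mathbf P}^\alpha].
$$

The right-hand side is a polynomial in $u$ of degree at most $r$, with the stated part of degree $r$. No nonzero polynomial vanishes on the support of $\mathbf u(t)$, hence none vanishes on the product of $T$ copies of it. So the monomials in $\mathbf U$ have a nonsingular Gram matrix, and the regression returns this polynomial.

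For part 2, note that $b(\partial)Z=E[b(\mathbf P)e^{\lambda^T\mathbf P}]$ for every polynomial $b$. Now use that $\boldsymbol\eta$ is independent of $\mathbf p$ and has zero mean. ∎

### A.2 Proof of Theorem 1

We show that the errors in (5) belong to the *ideal* generated by the residuals. To do so, we prove uniqueness for solutions of (4) with values in an arbitrary commutative algebra. To make $M$ independent of the experiment, we work over an arbitrary ordered field $\mathbb F$.

Fix $d,n_u,n_y,\delta$ and $T\ge L$, and put $\kappa=\lfloor T/L\rfloor-1$. An *instance over $\mathbb F$* consists of:

- polynomial matrices $h_0,\dots,h_{T-1}$ over $\mathbb F$, of degree at most $\delta$ in each sample;
- a series $Z\in\mathbb F[[\lambda]]$ with $Z(0)=1$ and shift-invariant coefficients;
- a series $Z_\eta=1+O(\lambda^2)$ in $\mathbb F[[\lambda]]$.

We require one of two conditions.

- **(I′)** $(b(\partial)^2Z)(0)>0$ for all nonzero $b\in\mathbb F[\xi]$, and the $\xi$-Jacobian of $G(\xi)u$ or of $G(\xi)^Ta$ has generic rank at least $dT-\kappa$.
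- **(II′)** The rank condition in (II) holds, with $E[b(\mathbf P)]$ read as $(b(\partial)Z)(0)$.

The series $F_r$ of an instance are defined by (3). Every experiment in Theorem 1 gives an instance over $\mathbb R$.

Let $\mathbb K$ be the fraction field of $\mathbb F[[\lambda]]$. Let $Y_j\in\mathbb F[u][\partial]$ be the entries of $G(\partial)u$.

By an *array* we mean a block lower triangular matrix $\Delta$ of the size of $G$ with the following property. The entries of $\Delta_{t,s}$ are operators $\sum_\alpha c_\alpha\partial^\alpha$, where $|\alpha|\le\delta T$ and $\alpha$ is supported on the times $s,\dots,t$. The coefficients $c_\alpha$ may depend on all of $\lambda$. We consider the equations

$$
(\Delta u)_j\,Y^\beta Z=0\qquad\text{for all }j\text{ and all multi-indices }\beta, \tag{A.1}
$$

understood as polynomial identities in $u$.

**Lemma 4.** *Let an instance satisfy (II′), or (I′) for $G(\xi)u$. There is an interval $I$ of $L$ consecutive times with the following property. For every commutative $\mathbb F$-algebra $\mathbb A$, every array with coefficients in $\mathbb A[[\lambda]]$ that satisfies (A.1) has $\Delta_{t,s}=0$ for all $s,t\in I$.*

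**Proof.** We first consider arrays with coefficients in $\mathbb K$.

*Step 1: case (II′).* Let $Y_i$ be the coordinate that defines $z$. At $\lambda=0$ and $u=u^\circ$, the matrix $(\partial^\alpha Y_i^{\,j}Z)_{\alpha,j}$ is the matrix in (II′). It therefore has full row rank over the domain $\mathbb K[u]$. By (A.1), the coefficient vector of each entry of $\Delta u$ lies in its left kernel. Hence $\Delta=0$.

*Step 2: case (I′).* Let $I_0,\dots,I_\kappa$ be disjoint intervals of $L$ times. We claim that every solution vanishes on $I_i\times I_i$ for some $i$. Suppose that a solution $\Delta$ does not.

Let $\mathcal R$ be the ring of operators $\sum c_{\gamma\alpha}u^\gamma\partial^\alpha$ with $c_{\gamma\alpha}\in\mathbb K$, acting on $\mathbb K[u]$. Let $\mathcal J$ be the left ideal of operators that annihilate all $Y^\beta Z$. There are $e=(n_u+d)T$ variables $u$ and $\partial$.

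Give each derivative weight $1$, and each component of $u(s)$ weight $(s+1)(\delta T+1)$. Order the monomials $u^\gamma\partial^\alpha$ by weight, breaking ties lexicographically. By the Leibniz rule, multiplying an operator on the left by a monomial multiplies its leading monomial by that monomial. Let $\phi(m)$ be the $\mathbb K$-dimension of the image in $\mathcal R/\mathcal J$ of the operators of weight at most $m$. We bound $\phi$ from above and from below.

*Upper bound.* For each $i$, choose a scalar row of $\Delta$, at some time $t_i\in I_i$, that has a nonzero entry in a block column belonging to $I_i$. Let $s_i$ be the last block column in which this row is nonzero. Then $s_i\in I_i$.

The corresponding entry $Q_i$ of $\Delta u$ belongs to $\mathcal J$. By the choice of weights, its leading monomial is a component of $u(s_i)$ times derivatives at the times $s_i,\dots,t_i$. Thus $Q_0,\dots,Q_\kappa$ have nonconstant leading monomials in pairwise disjoint sets of variables.

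Subtract left multiples of the $Q_i$ repeatedly. This reduces any operator, without increasing its weight, to a combination of monomials divisible by none of these leading monomials. In such a monomial, for each $i$, some variable of the leading monomial of $Q_i$ has exponent less than $\delta T$. So $\kappa+1$ distinct variables have bounded exponents, and

$$
\phi(m)=O(m^{e-\kappa-1}). \tag{A.2}
$$

*Lower bound.* Choose a set $J$ of $dT-\kappa$ coordinates of $G(\xi)u$, and a vector $u^\circ$ over $\mathbb F$, such that their $\xi$-Jacobian has full generic row rank at $u=u^\circ$. By the Jacobian criterion, these coordinates of $G(\xi)u^\circ$ are algebraically independent. Consider the matrix

$$
\Gamma=\big(Y^{\beta+\beta'}Z\big)_{\beta,\beta'},
$$

where $\beta,\beta'$ are supported on $J$ and $|\beta|,|\beta'|\le m$. At $\lambda=0$ and $u=u^\circ$, it is the Gram matrix of linearly independent polynomials, so it is positive definite by (I′). Hence $\det\Gamma\neq0$ in $\mathbb K[u]$.

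Suppose that $\sum_\beta c_\beta Y^\beta\in\mathcal J$, with $c_\beta\in\mathbb K[u]$ and $\beta$ in this range. Applying the operator to each $Y^{\beta'}Z$ gives $c^T\Gamma=0$, so $c=0$.

The operators $u^\gamma Y^\beta$ with $|\gamma|\le m$ and $\beta$ as above are therefore $\mathbb K$-linearly independent modulo $\mathcal J$. They have weight $O(m)$. Their number is at least a positive constant times $m^{n_uT+dT-\kappa}=m^{e-\kappa}$. This contradicts (A.2) and proves the claim.

The solutions of (A.1) form a vector space over the infinite field $\mathbb K$. By the claim, it is the union of $\kappa+1$ subspaces, so it equals one of them. Hence a single interval $I$ works for all solutions over $\mathbb K$.

*Step 3: coefficients in $\mathbb A[[\lambda]]$.* Comparing powers of $u$ turns (A.1) into a family of linear equations, over $\mathbb F[[\lambda]]$, in the finitely many coefficients of an array. Let $c$ be one of the coefficients of a block $\Delta_{t,s}$ with $s,t\in I$, viewed as a linear form.

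By Step 1 or Step 2, $c$ vanishes on all solutions over $\mathbb K$. So it is a finite $\mathbb K$-linear combination of the equations. After clearing denominators, $Wc$ is an $\mathbb F[[\lambda]]$-linear combination of them, for some nonzero $W\in\mathbb F[[\lambda]]$.

Every solution over $\mathbb A[[\lambda]]$ therefore satisfies $Wc=0$. The coefficient of the lowest monomial of $W$ in the graded lexicographic order is a unit of $\mathbb A$. Thus $W$ is not a zero divisor in $\mathbb A[[\lambda]]$, and $c=0$. ∎

The next lemma is elementary and well known.

**Lemma 5.** *A unital subalgebra $\mathcal B$ of $\mathbb F[\xi]$ that is closed under differentiation is generated by the linear forms it contains.*

**Proof.** After a linear change of coordinates, these forms are spanned by $\xi_1,\dots,\xi_l$. Suppose that $b\in\mathcal B$ lies outside $\mathbb F[\xi_1,\dots,\xi_l]$ and has minimal degree with this property. Then all first derivatives of $b$ lie in $\mathbb F[\xi_1,\dots,\xi_l]$.

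For $j>l$, it follows that all derivatives of $\partial b/\partial\xi_j$ vanish, so $\partial b/\partial\xi_j$ is a constant $c_j$. Then $b-\sum_{j>l}c_j\xi_j\in\mathbb F[\xi_1,\dots,\xi_l]\subseteq\mathcal B$. Hence the linear form $\sum_{j>l}c_j\xi_j$ belongs to $\mathcal B$ and must be zero. This contradicts the choice of $b$. ∎

**Lemma 6.** *Consider an instance over $\mathbb F$, and a solution $(h',Z')$ of all equations (4) with coefficients in a commutative $\mathbb F$-algebra $\mathbb A$. Then $h'_k=h_k$ for $k<L$. If the instance is $\nu$-anchored with $2\nu<L$, then $Z'$ and $Z$ have the same coefficient at every monomial supported on $L-2\nu$ consecutive times.*

**Proof.** The equations and the conclusions keep their form when $G$ and $G'$ are transposed, time is reversed, and $a$ and $u$ are exchanged. We may therefore assume that Lemma 4 applies.

Put $R=Z'/Z$. By (3), (4) and the invertibility of $Z$ and $Z_\eta$,

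$$
R=1+O(\lambda^2),\qquad R^{-1}(a^TG'(\partial)u)^r(RZ)=(a^TG(\partial)u)^rZ\quad(r\ge0).
$$

Define the commuting operators $Y'_j=R^{-1}\circ(G'(\partial)u)_j\circ R$. Comparing powers of $a$ gives $(Y')^\beta Z=Y^\beta Z$ for all $\beta$. Consequently,

$$
Y'_j\,Y^\beta Z=Y'_j\,(Y')^\beta Z=Y_j\,Y^\beta Z .
$$

By the Leibniz rule, $\Delta=R^{-1}\circ G'(\partial)\circ R-G(\partial)$ is an array. We have just shown that it satisfies (A.1). By Lemma 4, $\Delta_{t,s}=0$ for $s,t\in I$.

Let $g$ be an entry of $G_{t,s}$ with $s,t\in I$, let $g'$ be the matching entry of $G'$, and put $S=R^{-1}$. Then $g(\partial)\circ S=S\,g'(\partial)$ as operators. Write $g^{(\alpha)}$ for the derivatives of the polynomial $g$. The Leibniz rule gives

$$
g(\partial)\circ S=\sum_\alpha\frac{1}{\alpha!}\big(g^{(\alpha)}(\partial)S\big)\partial^\alpha .
$$

Comparing coefficients of $\partial^\alpha$, we obtain

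$$
g^{(\alpha)}(\partial)S=g'^{(\alpha)}(0)\,S\qquad\text{for all }\alpha. \tag{A.3}
$$

Let $\mathcal B$ be the unital algebra generated by all derivatives $g^{(\alpha)}$ of all these entries. By (A.3), there is an algebra homomorphism $\chi:\mathcal B\to\mathbb A$ with $b(\partial)S=\chi(b)S$.

Let $V$ be the space of linear forms in $\mathcal B$. Since $S=1+O(\lambda^2)$, evaluation at $\lambda=0$ gives $\chi(\ell)=0$ for all $\ell\in V$. By Lemma 5, $V$ generates $\mathcal B$, so $\chi(b)=b(0)$ for all $b\in\mathcal B$. Now (A.3) yields $g'^{(\alpha)}(0)=g^{(\alpha)}(0)$ for all $\alpha$, that is, $g'=g$. The blocks with $s,t\in I$ contain every lag $k<L$. This proves the first claim.

For the second claim, let $t$ be one of the $L-2\nu$ times with $[t-\nu,t+\nu]\subseteq I$. Suppose that $c\in\mathbb F^{dT}$ is annihilated by $V$. Then translation by $c$ fixes every element of $\mathcal B$, and anchoring gives $c(t)=0$. By duality, the components of $\xi(t)$ belong to $V$.

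Hence $S$ does not depend on $\lambda(t)$ for any of these times. Setting the other components of $\lambda$ to zero gives $S=1$, so $Z'=Z$ on this subwindow. Shift invariance extends the equality to every subwindow of the same length. ∎

**Proof of Theorem 1.** Fix one of the finitely many unknowns $\theta_i$ to which the theorem refers. If it is a moment, also fix $\nu<L/2$ and consider only $\nu$-anchored instances. Let $\theta_i^*$ be its true value.

Given an instance over $\mathbb F$, let $\mathbb A$ be the polynomial ring in all unknowns, modulo the ideal generated by all residuals of (4). The classes of the unknowns solve (4) in $\mathbb A$. By Lemma 6, $\theta_i-\theta_i^*$ is zero in $\mathbb A$. Thus there is a finite identity

$$
\theta_i-\theta_i^*=\sum_j b_j\,\varrho_j, \tag{A.4}
$$

where the $\varrho_j$ are residuals and the $b_j$ are polynomials in the unknowns.

We claim that there is one $M$ such that every real instance admits an identity (A.4) that uses only components of $\rho_M$. Otherwise, choose for each $M$ a real instance that admits none. Take the ultraproduct of these instances, coefficient by coefficient, along a nonprincipal ultrafilter. Its coefficients lie in the ordered field ${}^*\mathbb R$.

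Each requirement on an instance, including anchoring and each of the finitely many alternatives in (I′) and (II′), is a family of first-order conditions, each involving finitely many coefficients. By Łoś's theorem, the ultraproduct is an instance over ${}^*\mathbb R$. It therefore admits an identity (A.4), using components of $\rho_{M_0}$ for some finite $M_0$.

This identity amounts to finitely many polynomial equations in the coefficients of the instance and of the $b_j$. By Łoś's theorem again, an identity of the same shape exists for infinitely many of the chosen real instances. One of them has index $M\ge M_0$, which is a contradiction.

Take the largest such $M$ over the finitely many choices of $\theta_i$ and $\nu$. In (A.4), set to zero all unknowns that are not components of $\theta$. This changes neither the left-hand side nor the residuals. The $b_j$ are bounded on $\Theta$, and both assertions follow. ∎

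### A.3 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** By Lemma 3, the two experiments have the same coefficients of $F$ in $\rho_M$. The true parameter $\theta$ of the second experiment therefore satisfies $\rho_M(\theta;F)=0$, and (5) gives part 1.

For part 2, apply part 1 for every $L$ with $T=(\kappa+1)L$. Part 3 follows from Lemma 1 and (F1), with $\kappa=2n$ and $L=2n+1$. ∎

**Proof of Proposition 1.** Suppose that $H$ has rank $d$, and let $\bar H$ be a nonsingular $d\times d$ submatrix. For $u\equiv1$, a vector $c$ in the kernel of the Jacobian satisfies $(\bar Hc)(t)=0$ for $k\le t<T$. Applying the adjugate of $\bar H$ gives $((\det\bar H)c)(t)=0$ for $dk\le t<T$. These equations are linearly independent, so the kernel has dimension at most $d^2k$. The system is invertible.

Now let $H$ have rank $l$, with $0<l<d$. After reordering the scheduling variables, write $H=[H^a\;\;H^b]$, where $H^a$ has $l$ independent columns. Choose a polynomial $d\times(d-l)$ matrix $W$ of full column rank with $HW=0$, and partition it into blocks $W^a$ and $W^b$ accordingly. The square block $W^b$ is nonsingular, because $H^a$ has full column rank.

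For a nonzero constant $l\times(d-l)$ matrix $X$, put

$$
H'=[H^a\;\;\;H^b+H^aX],\qquad W'=\begin{bmatrix}W^a-XW^b\\ W^b\end{bmatrix}.
$$

Then $H'\ne H$ and $H'W'=0$. Let $\mathbf e,\mathbf w,\mathbf w',\mathbf u,\mathbf v$ be independent standard Gaussian white noises of suitable sizes, and set

$$
\mathbf p=\begin{bmatrix}\mathbf e\\0\end{bmatrix}+W\mathbf w,\quad \boldsymbol\eta=W'\mathbf w',\qquad
\mathbf p'=\begin{bmatrix}\mathbf e\\0\end{bmatrix}+W'\mathbf w',\quad \boldsymbol\eta'=W\mathbf w .
$$

Both experiments satisfy Assumption 1. Both scheduling processes are Gaussian with almost everywhere nonsingular spectral density, so they are exciting. Finally, $\mathbf p+\boldsymbol\eta=\mathbf p'+\boldsymbol\eta'$ and $H\mathbf p=H^a\mathbf e=H'\mathbf p'$. The observed processes therefore coincide. ∎

### A.4 Proof of Theorem 2

By Lemma 3 and Assumption 2, the finitely many coefficients of $\hat F$ used by the algorithm have error $O_P(N^{-1/2})$. The criterion in step 2 is continuous and coercive, so it has a minimizer.

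Since $\rho_M(\theta^*;F)=0$ at the true parameter $\theta^*$, the criterion is $O_P(N^{-1/2})$ at $\theta^*$, and hence at $\hat\theta$. Therefore

$$
|\hat\theta|=O_P(1),\qquad|\rho_M(\hat\theta;\hat F)|=O_P(N^{-1/2}).
$$

The residual vector is affine in $F$, with coefficients polynomial in $\theta$. Thus $|\rho_M(\hat\theta;F)|=O_P(N^{-1/2})$ as well. Increasing $M$ only adds residuals, so Theorem 1 applies. It gives $|\hat h_k-h_k|=O_P(N^{-1/2})$ for all $k<L$.

There are finitely many selections, and by (F2) at least one has a nonzero true determinant. With probability tending to one, the selection chosen in step 3 has a nonzero true determinant too. For each such selection, the Ho-Kalman map is Lipschitz near the true $h_0,\dots,h_{2n}$ and sends them to an isomorphic representation. This proves part 1.

For part 2, the independence of $\boldsymbol\eta$ from $(\mathbf y,\mathbf u,\mathbf p)$ gives

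$$
E[\psi\,e^{\lambda^T\tilde{\mathbf P}}]=Z_\eta\,E[\psi\,e^{\lambda^T\mathbf P}],\qquad F_0=Z_\eta Z,
$$

which is (7). Each moment in the statement is therefore a polynomial in finitely many observed moments and in the moments of $\mathbf p$ covered by the last assertion of Theorem 1. All of these are estimated with error $O_P(N^{-1/2})$. ∎
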